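\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{task}[theorem]{Task}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Qa}{\mathsf{Q}}
\newcommand{\Qt}{\mathsf{Q}^{\mathrm{turn}}}

\title{Pooling Non-Identical Quantum Oracles:\\Universal Simulation and Tight Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
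Suppose that each of $T$ arbitrary state-preparation oracles may be used $m$ times. We determine, up to an absolute constant, how many queries to a single oracle for their average they can replace. The answer is
\[
T^{(2^m-1)/(2^{m+1}-1)}\cdot\max\{1,\ m-\log_2\log_2T\}.
\]
Below this threshold, every quantum algorithm can be run on the non-identical oracles. Above it, there is a problem on which they give no advantage over guessing. The threshold equals the quantum cost of drawing $m+1$ samples from one source. If the oracles must be used in turn, it drops from $m\sqrt T$ to $\sqrt{mT}$ for large $m$. The simulation also gives lower bounds for ordinary quantum algorithms: a tight bound for finding $k$-collisions for all $k$, and an $\Omega(\sqrt n)$ bound, with no logarithmic loss, for estimating entropy and distance to uniformity. Technically, we draw a random number of copies from each source, with a doubly exponential tail, and show that holding these copies makes every query cheap in the adversary bound for state conversion.
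\end{abstract}

\section{Introduction}

Algorithms that test or estimate a property of a distribution usually ask for i.i.d.\ samples. Data often come instead from $T$ sources with different distributions $p_1,\dots,p_T$, each supplying at most $m$ samples, and the object of interest is the average $\bar p=\frac1T\sum_ip_i$ \cite{GPSV}. Classically, any i.i.d.\ algorithm can be run on such data: whenever it requests a sample, we pick a source at random. This works until some source is picked $m+1$ times, which takes $\Theta(T^{m/(m+1)})$ requests for constant $m$ and $\Theta(mT)$ requests for $m\ge\log T$.

A quantum algorithm queries a unitary that prepares the distribution coherently, together with its inverse. This access speeds up mean estimation \cite{Mon,KO}, distribution testing \cite{BHH} and entropy estimation \cite{GL}. Here the classical reduction breaks down. A coherent query to $\bar p$ addresses all sources in superposition, so its direct implementation uses every source. It runs out after $O(m)$ queries, however large $T$ is.

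Hu, Li, Wang, Xue, Zhang and Zhong \cite{Hu} introduced the model of $T$ non-identical oracles with $m$ uses each. They showed that the quadratic speed-up for estimating a common bounded or sub-Gaussian mean survives when $m$ is logarithmic. They also showed that estimating a Bernoulli mean to accuracy $\epsilon$ requires $T=\Omega(1/(\epsilon m^2))$ oracles when they are used in turn. Their algorithms are specific to means. De Palma, Fanizza, Mowry and O'Donnell \cite{DFMO} later treated another specific task, certifying the average of non-identical quantum states from copies. This leaves the general question open: \emph{which quantum algorithms can be run on non-identical oracles, and at what cost?}

\paragraph*{What General Methods Give}
An algorithm making $Q$ queries to a state-preparation unitary can be simulated with $O(Q^2)$ identical copies of the state. This sample-to-query lifting theorem is due to Tang, Wright and Zhandry \cite{TWZ}, building on \cite{LMR,WZ,GZ}. Drawing each copy from a random source then supports about $T^{m/(2m+2)}$ queries for constant $m$, and $\sqrt{mT}$ queries for $m\ge\log T$. Together with the direct implementation, these are the best general bounds we know of.

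\subsection{Contributions}

Let $\Qa(m,T)$ be the smallest $Q$ such that some $Q$-query algorithm for the average cannot be simulated, to constant error, with $m$ uses of each source (Task~\ref{task}). The sources may differ arbitrarily in their distributions, their garbage states and their action away from $\ket{\mathbf0}$. They may also encode mixed quantum states.

\begin{theorem}[Informal version of Theorems~\ref{thm:upper} and~\ref{thm:lower}]\label{thm:main}
For all $m\ge1$ and $T\ge4$, with absolute implied constants,
\[
\Qa(m,T)=\Theta\bigl(\Lambda(m,T)\bigr),\qquad
\Lambda(m,T):=T^{\frac{2^m-1}{2^{m+1}-1}}\max\{1,\ m-\log\log T\}.
\]
\end{theorem}

In particular, any $Q$-query algorithm can be run on the average of $T$ sources with $O(Q/\sqrt T+\log\log T)$ uses of each. One use of each suffices with $T=O(Q^3)$ sources, and two uses suffice with $T=O(Q^{7/3})$. All three bounds are optimal.

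The formal task in \cite{Hu} allows the oracles to be used in any order, while its lower bound for general $m$ assumes that they are used in turn. Let $\Qt(m,T)$ be the threshold under this restriction.

\begin{theorem}[Informal version of Theorems~\ref{thm:upper}, \ref{thm:lower} and~\ref{thm:turn}]
We have $\Qt(m,T)=\Theta(\Lambda(m,T))$ for $m\le\log\log T+1$, and $\Qt(m,T)=\Theta(\sqrt{mT})$ for $m\ge2\log\log T$.
\end{theorem}

So the ability to return to a source does not change the threshold for small $m$, and it raises the threshold by a factor $\sqrt m$ for large $m$. The table lists the numbers of queries that can be simulated.

\begin{center}
\begin{tabular}{lccc}
\toprule
Uses per source & Earlier general methods & Any order (tight) & In turn (tight)\\
\midrule
$m=1$ & $T^{1/4}$ & $T^{1/3}$ & $T^{1/3}$\\
$m=2$ & $T^{1/3}$ & $T^{3/7}$ & $T^{3/7}$\\
$m=\lfloor\log\log T\rfloor$ & $T^{1/2-\Theta(1/\log\log T)}$ & $\sqrt T$ & $\sqrt T$\\
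$m\ge\log T$ & $m+\sqrt{mT}$ & $m\sqrt T$ & $\sqrt{mT}$\\
\bottomrule
\end{tabular}
\end{center}

For small $m$, the simulation needs only samples. This gives a new lifting theorem.

\begin{theorem}[Informal version of Theorem~\ref{thm:lift}]
If a property of the average cannot be decided from $m$ samples of each of $T$ sources, then its ordinary quantum query complexity is $\Omega\bigl(T^{(2^m-1)/(2^{m+1}-1)}\bigr)$.
\end{theorem}

This bound can exceed the square root of the i.i.d.\ sample complexity, which is all that lifting from identical copies gives. For example, testing uniformity on $[n]$ with one sample per source needs $\Omega(n)$ sources \cite{GPSV}. That lifts to the collision bound $\Omega(n^{1/3})$ \cite{AS}, whereas identical copies give $\Omega(n^{1/4})$. Because Theorem~\ref{thm:main} loses only a constant, it has two further consequences.

\begin{corollary}[Informal version of Corollaries~\ref{cor:coll} and~\ref{cor:ent}]
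With a single oracle of unlimited use:
\begin{itemize}
\item finding a $k$-collision in a random function from a large domain to $[T]$ takes $\Theta(\Lambda(k-1,T))$ queries, uniformly in $k\ge2$;
\item estimating the entropy of a distribution on $[n]$, or its distance to uniformity, to constant accuracy takes $\Omega(\sqrt n)$ queries.
\end{itemize}
\end{corollary}

Liu and Zhandry \cite{LZ} proved the first bound for constant $k$. For the second, the polynomial method gives $\widetilde\Omega(\sqrt n)$, even for string oracles \cite{BKT}, and lifting from identical copies gives $\Omega(\sqrt{n/\log n})$. Kayal, Magniez, Sen and Szab\'o \cite{KMSS} also derive quantum lower bounds from moment matching, through polynomials. Our bound matches the $O(\sqrt n)$ distance estimator of \cite{BHH,Mon}. Hence the logarithmic saving in the classical complexity $\Theta(n/\log n)$ \cite{VV} has no quantum counterpart.

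Our results have three limits. They count oracle uses and say nothing about other gates. They concern the worst case over algorithms, so a particular task can be cheaper, as bounded mean estimation is \cite{Hu}. Finally, for $m$ between $\log\log T$ and $2\log\log T$, we determine $\Qt$ only up to a factor $O(\sqrt{\log\log T})$.

\subsection{Techniques}

\subsubsection{Upper Bound}
The simulator does not implement individual queries. It first prepares a \emph{reservoir}, in which each source contributes $k$ copies of its state with probability $w_k$. It then converts the initial state of the algorithm into the final state while keeping the reservoir. We bound the cost of this conversion with the adversary bound \cite{LMRSS,Bel,BY}, which measures changes in the inner products between states on different inputs.

The reservoir multiplies these changes by its own overlap. The overlap of $k$ copies, times the change in one source's state, is a linear function of $k+1$ copies. We can therefore read it from the part of the reservoir where that source has $k+1$ copies, at a price $w_k/\sqrt{w_{k+1}}$. Different sources contribute orthogonally, so the factor $1/\sqrt T$ in the average survives. The top level $K$ has no level above it and costs $w_K$. Up to factors that are linear in $k$, one query thus costs
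\[
\frac1{\sqrt T}\sum_{k<K}\frac{w_k}{\sqrt{w_{k+1}}}+w_K .
\]
We balance these terms by making $w_{k+1}$ roughly proportional to $w_k^2$. This doubly exponential decay produces both the exponents and the $\log\log T$ in $\Lambda$.

\subsubsection{Lower Bound}
\paragraph*{Drawing Too Many Samples from One Source}
We hide a bit in every source so that $m$ uses reveal nothing about it, while $m+1$ samples determine it. An algorithm for the average collects $m+1$ samples of some source by the multi-collision search of \cite{HSTX,LZ}. We tune the list sizes of that search so that it costs $O(\Lambda(m,T))$ with an absolute constant.

\paragraph*{Asking the Question Last}
For access in turn, the early sources hold a string and the late sources hold a second string to compare it with. Grover search compares them quickly. An algorithm that has lost the early sources cannot, because its state is a polynomial of low degree in the first string.

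\subsection{Organization}
Section~\ref{sec:prel} gives the model and the subroutines. Section~\ref{sec:upper} proves the simulation theorems. Section~\ref{sec:lower} proves their optimality and derives the bounds for ordinary algorithms. Deferred proofs are in the appendices.

\section{Preliminaries}\label{sec:prel}

\subsection{Notations}
All spaces are finite dimensional, $\|\cdot\|$ is the Euclidean or operator norm, and $\ip uv=u^\dagger v$. We write $\log$ for the base-2 logarithm. Throughout, $T\ge4$ and
\[
\lambda=\log\log T,\qquad \alpha_J=\frac{2^J-1}{2^{J+1}-1}=\frac12-\frac1{2(2^{J+1}-1)} .
\]
Let $J_*$ be the largest integer $J\ge0$ with $4^{2^{J+1}-1}\le T$. By maximality, $T<4^{2^{J_*+2}-1}\le64^{2^{J_*+1}-1}$. These inequalities give
\begin{equation}\label{eq:Jstar}
\lambda-3<J_*\le\lambda-1,\qquad \sqrt T/8\le T^{\alpha_J}\le\sqrt T\quad\text{for }J\ge J_* .
\end{equation}

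\subsection{Input Model}

\begin{definition}[Oracle]
Let $\cH=\mathcal G\otimes\mathcal S$ consist of a garbage register and a sample register. A unitary $U$ on $\cH$ with $\psi=U\ket{\mathbf0}$ is an \emph{oracle for} the state $\rho=\operatorname{tr}_{\mathcal G}\psi\psi^\dagger$, and for the distribution on the diagonal of $\rho$. A \emph{use}, or query, is an application of $U$, $U^\dagger$ or a controlled version of either.
\end{definition}

As usual, an algorithm for a problem about a state or distribution must succeed on every oracle for it, with garbage of any dimension. The algorithm may depend on that dimension.

An \emph{input} is a tuple $x=(U_1,\dots,U_T)$ of arbitrary unitaries on $\cH$, called sources. We write $\psi_i^x=U_i\ket{\mathbf0}$. An \emph{$m$-use algorithm} uses each source at most $m$ times in every execution and has unlimited quantum memory. It works \emph{in turn} if all uses of $U_i$ precede all uses of $U_j$ whenever $i<j$.

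\begin{definition}[Pooled oracle]
On $\C^{T+1}\otimes\cH$, let
\[
\Psi_x=\frac1{\sqrt T}\sum_{i=1}^T\ket i\otimes\psi_i^x,\qquad d_x=\ket0\ket{\mathbf0}-\Psi_x,\qquad R_x=I-d_xd_x^\dagger .
\]
We call $R_x$ the \emph{pooled oracle} and the first register the \emph{label}.
\end{definition}

By a \emph{reflection} we mean a Hermitian unitary. Since $\|d_x\|^2=2$, the operator $R_x$ is a reflection, and it maps $\ket0\ket{\mathbf0}$ to $\Psi_x$. With the label counted as garbage, $R_x$ is an oracle for the average state and the average distribution.

\begin{task}[Simulation]\label{task}
Given a $Q$-query algorithm $\cA$, construct an $m$-use algorithm whose output, on every input $x$, is within trace distance $\delta$ of the output of $\cA$ with oracle $R_x$.
\end{task}

We call $\delta$ the error. Let $\Qa(m,T)$ be the least $Q$ for which error $1/10$ is unattainable for some $\cH$ and $\cA$. Define $\Qt(m,T)$ in the same way for simulators that work in turn.

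A \emph{round} is a call to the reflection
\[
\mathbf O_x=\bigotimes_{i=1}^T\bigl(\ket0\bra0\otimes I+\ket2\bra1\otimes U_i+\ket1\bra2\otimes U_i^\dagger\bigr).
\]
A round, controlled or not, costs two uses of each source. One round can apply a controlled $U_i$ or $U_i^\dagger$ for all $i$ at once.

\subsection{State Conversion}
We use the relative $\gamma_2$-norm of \cite{LMRSS,Bel}. Let $O=(O_x)$ be a family of reflections and $M=(M_{xy})$ a family of matrices. We write $\gamma(M\mid O)\le W$ if there are matrices $X_x$ and $Y_y$ such that
\[
M_{xy}=X_x^\dagger\bigl((O_x-O_y)\otimes I\bigr)Y_y\quad\text{for all }x,y,\qquad \sup_x\|X_x\|\cdot\sup_y\|Y_y\|\le W .
\]
After rescaling, both suprema are at most $\sqrt W$. The next two lemmas are known. Appendix~\ref{app:upper} proves them in the form we need.

\begin{lemma}[\cite{Bel}]\label{lem:rules}
Suppose that $\gamma(M\mid O)\le W$.
\begin{enumerate}
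\item[(a)] If $\gamma(M'\mid O)\le W'$, then $\gamma(M+M'\mid O)\le W+W'$.
\item[(b)] If $\|A_x\|\le a$ and $\|B_y\|\le b$, then $\gamma\bigl(A_x(M_{xy}\otimes I)B_y\mid O\bigr)\le abW$.
\item[(c)] $\gamma(M_{yx}^\dagger\mid O)\le W$.
\item[(d)] If $O_x$ is a fixed block of a circuit with $r$ calls to a reflection $O'_x$, then $\gamma(M\mid O')\le rW$.
\end{enumerate}
\end{lemma}

\begin{lemma}[State conversion, \cite{LMRSS,BY}]\label{lem:conv}
Let $\sigma_x,\tau_x$ be unit vectors with $\gamma\bigl(\ip{\sigma_x}{\sigma_y}-\ip{\tau_x}{\tau_y}\mid O\bigr)\le W$. For every integer $r\ge0$, there is an algorithm with $r$ controlled calls to $O_x$ that, for every $x$, maps $\sigma_x$ to a state within trace distance $2\sqrt{W/(r+1)}$ of $\tau_x$.
\end{lemma}

\subsection{Quantum Subroutines}

\begin{lemma}[Exact amplitude amplification, \cite{BHMT}]\label{lem:aa}
Given a projector $P$ and $\eta\in(0,1]$, there is a circuit with $O(1/\sqrt\eta)$ queries that prepares $P\psi/\|P\psi\|$ exactly if $\|P\psi\|^2=\eta$. If $\|P\psi\|^2=(1+\epsilon)\eta$ with $|\epsilon|\le1/2$, its error in norm is $O(|\epsilon|)$.
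\end{lemma}

The circuit lowers the amplitude $\sqrt\eta$ to $\sin\frac\pi{4t+2}$ and runs $t$ Grover iterations. The second claim holds because the rotation angle changes by a factor $1+O(|\epsilon|)$.

\begin{lemma}[Random purification, Lemma 2.11 of \cite{TWZ}]\label{lem:pur}
Let $\dim\mathcal G=\dim\mathcal S$. There is a channel that maps $\rho^{\otimes m}$ to $\E[(\psi\psi^\dagger)^{\otimes m}]$ for every state $\rho$. Here $\psi$ is a fixed purification of $\rho$ with a Haar-random unitary applied to $\mathcal G$.
\end{lemma}

\section{Upper Bound}\label{sec:upper}

We first construct the reservoir and show that it makes a change in $\Psi_x$ cheap. We then simulate algorithms from oracles, and finally from samples.

\subsection{The Reservoir}
Fix integers $s,J\ge0$ and put
\[
K=s+J,\qquad \beta=\bigl((s+1)T\bigr)^{-1/(2^{J+1}-1)},\qquad \Gamma=\sqrt{\beta(s+1)T}=\bigl((s+1)T\bigr)^{\alpha_J}.
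\]
Define a probability distribution on $\{s,\dots,K\}$ by $w_{s+j}=4^{-j}\beta^{2^j-1}/Z$, where $Z\ge1$ is the normalization. Then
\begin{equation}\label{eq:w}
\frac{w_{s+j}}{\sqrt{w_{s+j+1}}}\le\frac{2^{1-j}}{\sqrt\beta}\quad(0\le j<J),\qquad w_K\le\frac{4^{-J}}\Gamma .
\end{equation}
As in \cite{GZ,TWZ}, each copy carries a reference component. Define the unit vectors
\[
\varphi_i^x=\frac{\ket0\ket{\mathbf0}+\ket1\otimes\psi_i^x}{\sqrt2},\qquad
\phi_i^x=\bigoplus_{k=s}^K\sqrt{w_k}\,(\varphi_i^x)^{\otimes k},\qquad
\Phi_x=\bigotimes_{i=1}^T\phi_i^x .
\]
We call $\Phi_x$ the reservoir and $k$ the level. We store $\phi_i^x$ in a level register and $K$ slots, with the unused slots set to zero. It can be prepared with $K$ controlled uses of $U_i$.

\begin{lemma}\label{lem:key}
There are families of reflections $C_j=(C_{j,x})$, for $0\le j\le J$, and a decomposition
\[
\ip{\Phi_x}{\Phi_y}\,(\Psi_y-\Psi_x)=\sum_{j=0}^JM^{(j)}_{xy}\qquad\text{with}\qquad\gamma(M^{(j)}\mid C_j)\le\frac{2^{1-j}}\Gamma .
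\]
The reflection $C_{j,x}$ can be implemented with at most $2(s+j+1)$ rounds.
\end{lemma}

\begin{proof}
For inputs $x,y$, put $c_i=\ip{\varphi_i^x}{\varphi_i^y}$ and $g_i=\prod_{l\ne i}\ip{\phi_l^x}{\phi_l^y}$. For every $i$ we have $\ip{\Phi_x}{\Phi_y}=g_i\sum_kw_kc_i^k$. The decomposition therefore holds with
\begin{equation}\label{eq:M}
M^{(j)}_{xy}=\frac{w_{s+j}}{\sqrt T}\sum_{i=1}^Tg_i\,c_i^{s+j}\,\ket i\otimes(\psi_i^y-\psi_i^x).
\end{equation}

\emph{The terms $j<J$.} Let $k=s+j+1$. Define $L_i^x\colon\C^2\otimes\cH\to\cH$ by
\[
L_i^x=\sqrt2\,\bigl(\bra1\otimes I-\psi_i^x\bra0\bra{\mathbf0}\bigr).
\]
Then $\|L_i^x\|=2$ and $L_i^x\varphi_i^y=\psi_i^y-\psi_i^x$. In particular, $L_i^x\varphi_i^x=0$. Let $B_i^x$ vanish on all levels other than $k$, and act on level $k$ as
\[
B_i^x=\frac1k\sum_{t=1}^k(\varphi_i^{x\dagger})^{\otimes(t-1)}\otimes L_i^x\otimes(\varphi_i^{x\dagger})^{\otimes(k-t)} .
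\]
The cross terms in $B_i^xB_i^{x\dagger}$ contain the factor $L_i^x\varphi_i^x=0$, so $B_i^xB_i^{x\dagger}=L_i^xL_i^{x\dagger}/k$. Also,
\[
B_i^x\phi_i^y=\sqrt{w_k}\,c_i^{k-1}(\psi_i^y-\psi_i^x),\qquad\text{and hence}\qquad B_i^x\phi_i^x=0 .
\]
Combine the sources into one operator
\[
A_x=\sum_{i=1}^T\ket i\otimes\bigl(\phi_1^{x\dagger}\otimes\dots\otimes\phi_{i-1}^{x\dagger}\otimes B_i^x\otimes\phi_{i+1}^{x\dagger}\otimes\dots\otimes\phi_T^{x\dagger}\bigr).
\]
For $i\ne i'$, the $(i,i')$ block of $A_xA_x^\dagger$ contains the factor $B_i^x\phi_i^x=0$. The diagonal blocks are $B_i^xB_i^{x\dagger}$. Together with \eqref{eq:M}, this gives
\begin{equation}\label{eq:A}
\|A_x\|=\frac2{\sqrt k},\qquad M^{(j)}_{xy}=\frac{w_{k-1}}{\sqrt{Tw_k}}\,A_x\Phi_y .
\end{equation}

Let $\Pi_i^x$ act on level $k$ as the projector onto $(\varphi_i^x)^{\otimes k}$, and on the other levels as the identity. Set $C_{j,x}=2\bigotimes_i\Pi_i^x-I$. Since $B_i^x\Pi_i^x=0$, we have $A_xC_{j,x}=-A_x$. We also have $C_{j,y}\Phi_y=\Phi_y$. Hence
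\[
A_x\Phi_y=\tfrac12A_x(C_{j,y}-C_{j,x})\Phi_y .
\]
By \eqref{eq:A}, \eqref{eq:w} and $k\ge s+1$,
\[
\gamma(M^{(j)}\mid C_j)\le\frac{w_{k-1}}{\sqrt{Tkw_k}}\le\frac{2^{1-j}}{\sqrt{\beta(s+1)T}}=\frac{2^{1-j}}\Gamma .
\]
To implement $C_{j,x}$, undo the $k$ preparations at every source whose level is $k$. Flip the sign unless all those slots are zero, and then redo the preparations. The sources are handled in parallel, so this takes $2k$ rounds.

\emph{The term $j=J$.} Let
\[
C_{J,x}=\sum_{i=1}^T\ket i\bra i\otimes\bigl(\ket1\bra0\otimes U_i+\ket0\bra1\otimes U_i^\dagger\bigr).
\]
This takes one round, by routing the target register to source $i$. Let $\Phi_x^{[i]}$ be $\Phi_x$ with the factor $\phi_i^x$ replaced by the level-$K$ unit vector $(\varphi_i^x)^{\otimes K}$. Then $\ip{\Phi_x^{[i]}}{\Phi_y^{[i]}}=g_ic_i^K$. Put
\[
X_x^\dagger=\sum_i\ket i\bra i\otimes\bra1\otimes I\otimes\Phi_x^{[i]\dagger},\qquad
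Y_y=\frac1{\sqrt T}\sum_i\ket i\ket0\ket{\mathbf0}\otimes\Phi_y^{[i]} .
\]
Both have norm $1$, and $M^{(J)}_{xy}=w_KX_x^\dagger\bigl((C_{J,y}-C_{J,x})\otimes I\bigr)Y_y$. By \eqref{eq:w}, $\gamma(M^{(J)}\mid C_J)\le w_K\le2^{1-J}/\Gamma$.
\end{proof}

\subsection{Simulation from Non-Identical Oracles}
Defer the measurements of $\cA$ to its end. Let $\xi_x^t$ be its state just before query $t+1$, and let $\xi_x^Q$ be its final state. The state $\xi^0=\xi_x^0$ does not depend on $x$.

\begin{algorithm}[ht]
\caption{Simulation of a $Q$-Query Algorithm}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} sources $U_1,\dots,U_T$, algorithm $\cA$, integers $s,J,r\ge0$ with $s=0$ or $r=0$
\STATE For $i=1,\dots,T$, prepare $\phi_i^x$ with $s+J$ uses of $U_i$
\STATE Convert $\sigma_x=\Phi_x\otimes\xi^0$ to $\tau_x=\Phi_x\otimes\xi_x^Q$ by Lemma~\ref{lem:conv}, with $r$ rounds
\STATE Discard the reservoir and produce the output as $\cA$ does
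\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:sim}
Algorithm~\ref{alg} has the following guarantees.
\begin{enumerate}
\item[(i)] With $r=0$, it works in turn, uses each source $s+J$ times, and has error at most $7\sqrt{Q/\Gamma}$.
\item[(ii)] With $s=0$, it uses each source $J+2r$ times and has error at most $14\sqrt{Q/((r+1)T^{\alpha_J})}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $G_{xy}=\ip{\Phi_x}{\Phi_y}$. Suppose that each $C_{j,x}$ is a block of a circuit with $r_j$ calls to a reflection $O_x$. Put $N_{xy}=G_{xy}(d_y-d_x)d_y^\dagger$. Since $\overline{G_{yx}}=G_{xy}$,
\[
G_{xy}(R_x-R_y)=G_{xy}(d_yd_y^\dagger-d_xd_x^\dagger)=N_{xy}-N_{yx}^\dagger .
\]
We have $d_y-d_x=\Psi_x-\Psi_y$ and $\|d_y\|=\sqrt2$. Lemmas~\ref{lem:key} and~\ref{lem:rules} therefore give
\[
\gamma\bigl(G_{xy}(R_x-R_y)\mid O\bigr)\le W_1:=\frac{2\sqrt2}\Gamma\sum_{j=0}^J2^{1-j}r_j .
\]
Let $\widetilde R_x$ be controlled $R_x$, tensored with the identity on the workspace of $\cA$. The other gates of $\cA$ preserve inner products, and $\widetilde R_x^2=I$. Hence
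\[
\ip{\xi_x^t}{\xi_y^t}-\ip{\xi_x^{t+1}}{\xi_y^{t+1}}=\ip{\widetilde R_x\xi_x^t}{(\widetilde R_x-\widetilde R_y)\xi_y^t},
\]
where $\widetilde R_x-\widetilde R_y=\ket1\bra1\otimes(R_x-R_y)\otimes I$. Multiply by $G_{xy}$ and sum over $0\le t<Q$. By Lemma~\ref{lem:rules}(a) and (b),
\[
\gamma\bigl(\ip{\sigma_x}{\sigma_y}-\ip{\tau_x}{\tau_y}\mid O\bigr)\le QW_1 .
\]

For (i), take $O_x=\bigoplus_jC_{j,x}$. Then $r_j=1$ and $W_1\le12/\Gamma$. Lemma~\ref{lem:conv} with $r=0$ never calls $O_x$, and its error is at most $2\sqrt{12Q/\Gamma}$.

For (ii), take $O_x=\mathbf O_x$. Then $r_j\le2(j+1)$, so $W_1\le32\sqrt2/\Gamma\le46/T^{\alpha_J}$. Apply Lemma~\ref{lem:conv} with $r$ rounds.
\end{proof}

\begin{theorem}\label{thm:upper}
Every $Q$-query algorithm has an $m$-use simulator with error at most $56\sqrt{Q/\Lambda(m,T)}$. If $m\le\lambda+1$, this simulator works in turn. If $m\ge2\lambda$, there is an $m$-use simulator that works in turn and has error at most $12\,(Q/\sqrt{mT})^{1/2}$.
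\end{theorem}

\begin{proof}
If $m\le\lambda+1$, then $\Lambda(m,T)=T^{\alpha_m}$. Apply Lemma~\ref{lem:sim}(i) with $s=0$ and $J=m$.

If $m>\lambda+1$, apply Lemma~\ref{lem:sim}(ii) with $J=J_*$ and $r=\lfloor(m-J_*)/2\rfloor$. By \eqref{eq:Jstar},
\[
(r+1)T^{\alpha_{J_*}}\ge\frac{m-\lambda}2\cdot\frac{\sqrt T}8\ge\frac{\Lambda(m,T)}{16}.
\]

For the last claim, apply Lemma~\ref{lem:sim}(i) with $s=\lfloor m/2\rfloor$ and $J=\lceil m/2\rceil$. Both $\log T$ and $\log(s+1)$ are at most $2^J$. Hence $\beta\ge1/4$ and $\Gamma\ge\sqrt{mT/8}$.
\end{proof}

\subsection{Simulation from Non-Identical Samples}

\begin{theorem}\label{thm:lift}
Suppose that a problem about a state can be solved with probability $1-\epsilon$ using $Q$ queries. Then it can be solved for the average of arbitrary states $\rho_1,\dots,\rho_T$, from $m$ copies of each, with probability at least $1-\epsilon-7\sqrt{Q/T^{\alpha_m}}$. The same holds for distributions and classical samples.
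\end{theorem}

\begin{proof}
With $s=r=0$ and $J=m$, Algorithm~\ref{alg} uses the sources only to prepare the reservoir. Take the $\psi_i$ to be independent random purifications as in Lemma~\ref{lem:pur}. For every realization, the pooled oracle is an oracle for the average state. By linearity, it suffices to prepare $\E[\phi_i\phi_i^\dagger]$ from $\rho_i^{\otimes m}$.

Group the terms of $\phi_i$ by the number $l$ of slots whose first qubit is $1$. Terms with different levels or different sets of such slots are orthogonal. Thus $\phi_i=\sum_{l=0}^m\sqrt{q_l}\,V_l\psi_i^{\otimes l}$, where the probabilities $q_l$ and the isometries $V_l$ do not depend on $\psi_i$. The law of $\psi_i$ is invariant under a global phase, so
\[
\E[\phi_i\phi_i^\dagger]=\sum_lq_l\,V_l\,\E\bigl[(\psi_i\psi_i^\dagger)^{\otimes l}\bigr]\,V_l^\dagger .
\]
To prepare this state, apply Lemma~\ref{lem:pur}, draw $l$ from $q$, keep $l$ copies and apply $V_l$. For distributions, take the $\rho_i$ to be diagonal. The whole procedure is then a randomized function of classical samples.
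\end{proof}

\section{Lower Bound}\label{sec:lower}

We show that the simulation is optimal for access in any order and for access in turn. We then apply it to algorithms with a single oracle.

\subsection{Lower Bound for Access in Any Order}
Two priors on distributions \emph{match $m$ moments} if every polynomial of degree at most $m$ in the probabilities has the same mean under both. The next lemma uses the polynomial method \cite{BBCMW} and the Clifford loaders of \cite{KP}.

\begin{lemma}\label{lem:deg}
For each $i\in[T]$, let $\pi_{i,0}$ and $\pi_{i,1}$ be priors that match $m$ moments. Draw a uniform bit $b$, and then draw $p_i\sim\pi_{i,b}$ independently. There are random oracles for $p_1,\dots,p_T$ from which every $m$-use algorithm guesses $b$ with probability exactly $1/2$. Consequently, guessing $b$ with probability above $3/5$ takes at least $\Qa(m,T)$ queries to their pooled oracle.
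\end{lemma}

\begin{proof}
Give the garbage register one qubit for each outcome $z$. Let $P_z$ apply Pauli $X$ to qubit $z$ and Pauli $Z$ to all earlier qubits. These reflections anticommute, so $\sum_za_zP_z$ is unitary for every real unit vector $a$. It maps $\ket{\mathbf0}$ to $\sum_za_z\ket{e_z}$, where $e_z$ is the indicator string of $z$. Follow it with a fixed circuit that writes $z$ into the sample register. For source $i$, take $a_z^{(i)}=\pm\sqrt{p_i(z)}$ with independent uniform signs. The result is an oracle for $p_i$.

The matrix of each use of source $i$ is affine in $a^{(i)}$. So the acceptance probability of an $m$-use algorithm is a polynomial of degree at most $2m$ in each vector $a^{(i)}$. Averaging over the signs removes all monomials with an odd exponent. What remains is a polynomial of degree at most $m$ in each $p_i$, and its mean does not depend on $b$.

An algorithm with fewer than $\Qa(m,T)$ queries can be simulated with error $1/10$. It therefore guesses $b$ with probability at most $3/5$.
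\end{proof}

\begin{lemma}\label{lem:collect}
Suppose that every outcome of $p_i$ includes the label $i$. With $O(\Lambda(m,T))$ queries to any oracle for $\bar p$, one can obtain a label $i$ and $m+1$ independent samples of $p_i$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:collect}.
\end{proof}

\begin{theorem}\label{thm:lower}
For all $m\ge1$ and $T\ge4$, there is a decision problem about $\bar p$ that can be solved with probability $0.95$ using $O(\Lambda(m,T))$ queries, but on which no $m$-use algorithm has worst-case success probability above $1/2$. Hence $\Qt(m,T)\le\Qa(m,T)=O(\Lambda(m,T))$.
\end{theorem}

\begin{proof}
Let $\mathbb F$ be a finite field with at least $10(m+1)^2$ elements. Let $h_1,\dots,h_T$ be polynomials of degree at most $m$ over $\mathbb F$ that share the coefficient $b\in\{0,1\}$ of $u^m$. Let $p_i$ be uniform on $\{(i,u,h_i(u)):u\in\mathbb F\}$. The problem is to find $b$, which is determined by $\bar p$.

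Choose all lower coefficients independently and uniformly. A monomial of degree at most $m$ in $p_i$ depends on the values of $h_i$ at no more than $m$ points. These values are independent and uniform for either $b$. So the priors match $m$ moments, and Lemma~\ref{lem:deg} applies.

On the other hand, Lemma~\ref{lem:collect} gives the values of one $h_i$ at $m+1$ independent uniform points. The points are distinct with probability at least $1-\binom{m+1}2/|\mathbb F|\ge0.95$, and then interpolation gives $b$.
\end{proof}

\subsection{Lower Bound for Access in Turn}

\begin{theorem}\label{thm:turn}
For all $m\ge1$ and $T\ge4$, there is a decision problem about $\bar p$ that can be solved with probability $0.95$ using $O(\sqrt{mT})$ queries, but that no $m$-use algorithm working in turn solves with probability $2/3$. Hence $\Qt(m,T)=O(\sqrt{mT})$.
\end{theorem}

\begin{proof}
Let $n$ be a power of two with $50mT\le n<100mT$. Let $a,a'\in\{0,1\}^n$ be equal or differ in exactly one position. The problem is to decide which. Each of the first $T'=\lfloor T/2\rfloor$ sources prepares $n^{-1/2}\sum_j\ket{j,a_j}$ by Hadamard gates and one standard query to $a$. Each remaining source outputs the whole string $a'$.

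With an oracle for $\bar p$, five samples reveal $a'$ with probability at least $0.95$. The set $\{(j,v):v\ne a'_j\}$ has probability either $0$ or $T'/(Tn)\ge1/(3n)$. Lemma~\ref{lem:aa} separates these cases with $O(\sqrt n)$ queries.

Now consider an algorithm that works in turn. Let $\xi(a)$ be its purified state after the first $T'$ sources. This unit vector does not depend on $a'$, and its entries are polynomials of degree at most $mT'$ in $a$. By Parseval's identity on the Boolean cube,
\[
\E_{a,j}\|\xi(a)-\xi(a\oplus e_j)\|^2=\frac4n\sum_{S\subseteq[n]}|S|\,\|\hat\xi(S)\|^2\le\frac{4mT'}n\le\frac1{25}.
\]
Choose $a$ and $j$ with $\|\xi(a)-\xi(a\oplus e_j)\|\le1/5$. The instances $(a,a)$ and $(a\oplus e_j,a)$ have different answers and the same remaining sources. Their acceptance probabilities differ by at most $1/5<1/3$.
\end{proof}

\subsection{Implications for a Single Oracle}
Theorem~\ref{thm:upper} and Lemma~\ref{lem:deg} turn any $m$ matching moments into a lower bound of $\Omega(\Lambda(m,T))$ ordinary queries. We give two applications.

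\begin{corollary}\label{cor:coll}
There is an absolute constant $T_0$ such that the following holds for all $T\ge T_0$ and $k\ge2$. Finding $k$ distinct inputs with the same value under a uniformly random function $F\colon[N]\to[T]$, with probability $2/3$, takes $\Omega(\Lambda(k-1,T))$ quantum queries. If $N$ is large enough in terms of $k$ and $T$, then $O(\Lambda(k-1,T))$ queries suffice. Both implied constants are absolute.
\end{corollary}

\begin{proof}
See Appendix~\ref{app:coll}.
\end{proof}

\begin{corollary}\label{cor:ent}
Given an oracle for a distribution $p$ on $[n]$, each of the following takes $\Omega(\sqrt n)$ queries to achieve with probability $2/3$: estimating the total variation distance from $p$ to the uniform distribution within $1/5$, and estimating the entropy $\sum_ip(i)\ln(1/p(i))$ within $1$.
\end{corollary}

\begin{proof}
See Appendix~\ref{app:ent}.
\end{proof}

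\appendix

\section{Proof of the Upper Bound}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:rules}}
For (a), rescale each factorization so that its two factors have equal norm bounds, and stack the factors. The squared norms are then at most $W+W'$. For (b), absorb $A_x$ and $B_y$ into the factors. For (c), note that $M_{yx}^\dagger=-Y_x^\dagger((O_x-O_y)\otimes I)X_y$.

For (d), replace the calls to $O'_x$ by calls to $O'_y$ one at a time, starting with the earliest. This writes $O_x-O_y$ as a sum of $r$ terms $A_x((O'_x-O'_y)\otimes I)B_y$ with $\|A_x\|,\|B_y\|\le1$. Substitute this sum into the factorization of $M$, and apply (a) and (b). \qed

\subsection{Proof of Lemma~\ref{lem:conv}}
This is the catalyst argument of \cite{BY}. We suppress identity factors. Let $E_{xy}=\ip{\sigma_x}{\sigma_y}-\ip{\tau_x}{\tau_y}$. By assumption, $E_{xy}=\ip{u_x}{(O_x-O_y)v_y}$ with $\|u_x\|^2,\|v_x\|^2\le W$.

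For families of vectors $p,q$, write $[p,q]_{xy}=\ip{p_x}{q_y}-\ip{O_xp_x}{O_yq_y}$. With $a_x=O_xu_x$ we have $E=[a,v]$. Since $E_{xy}=\overline{E_{yx}}$, we also have $E=[v,a]$. Hence
\[
4E=[a+v,a+v]-[a-v,a-v].
\]
Moreover, $[Op,Op]=-[p,p]$ because $O_x^2=I$. So $E=[z,z]$ for
\[
z_x=\tfrac12(a_x+v_x)\oplus\tfrac12O_x(a_x-v_x),\qquad\|z_x\|^2\le W .
\]
This says that the families $\sigma_x\oplus O_xz_x$ and $\tau_x\oplus z_x$ have the same inner products. Thus one unitary $S$ maps the first to the second for all $x$.

Use $r+1$ summands of the first kind, indexed by $t=0,\dots,r$, and one last summand for $z_x$. For each $t$, apply $O_x$ to the last summand, and then apply $S$ to summand $t$ and the last summand. This procedure maps
\[
\frac1{\sqrt{r+1}}\Bigl(\Bigl(\sum_t\ket t\otimes\sigma_x\Bigr)\oplus z_x\Bigr)\quad\text{to}\quad\frac1{\sqrt{r+1}}\Bigl(\Bigl(\sum_t\ket t\otimes\tau_x\Bigr)\oplus z_x\Bigr).
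\]
Run it with $0$ in place of $z_x$. The result is within $2\|z_x\|/\sqrt{r+1}$ in norm of $(r+1)^{-1/2}\sum_t\ket t\otimes\tau_x$. The first call now acts on the zero vector and can be omitted, which leaves $r$ calls. \qed

\section{Proof of the Lower Bound}

\subsection{Proof of Lemma~\ref{lem:collect}}\label{app:collect}
The label is uniform under $\bar p$. By Lemma~\ref{lem:aa}, a sample conditioned on its label lying in a set $S$ costs $O(\sqrt{T/|S|})$ queries. We can obtain samples with $\ell\le|S|$ distinct labels in $S$ by removing each label once it is found. The total cost is of order
\[
\sum_{t=0}^{\ell-1}\sqrt{T/(|S|-t)}\le2\ell\sqrt{T/|S|}.
\]

First suppose that $0\le m\le J_*$. Then $B=T^{1/(2^{m+1}-1)}\ge4$. The numbers $\nu_j=4^{-j}B^{2^j-1}$ are nondecreasing, with $\nu_0=1$ and $\nu_{m+1}\le T$. Let $S_{m+1}=[T]$. For $j=m,m-1,\dots,0$, obtain samples with $\lceil\nu_j\rceil$ distinct labels in $S_{j+1}$, and let $S_j$ be the set of these labels. The label in $S_0$ receives one sample in each of the $m+1$ stages. Stage $j$ has cost of order
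\[
\nu_j\sqrt{T/\nu_{j+1}}=2^{1-j}\sqrt{T/B}=2^{1-j}\,T^{\alpha_m}.
\]
The total is $O(T^{\alpha_m})$.

If $m>J_*$, first obtain $J_*+1$ samples with one label in this way. Then obtain $m-J_*$ further samples with that label, at $O(\sqrt T)$ queries each. By \eqref{eq:Jstar}, the total $O((m-J_*+1)\sqrt T)$ is $O(\Lambda(m,T))$.

All choices depend only on labels. Conditioned on the labels, the samples are independent draws from their sources. \qed

\subsection{Proof of Corollary~\ref{cor:coll}}\label{app:coll}
Suppose that $q$ queries find a $k$-collision with probability $2/3$. Take the random instance of Theorem~\ref{thm:lower} with $m=k-1$. We simulate $F$ by purification, as in \cite{Zha}. Keep $N$ registers, each initially in the state $\ket0\ket{\mathbf0}$. To answer a query at $a\in[N]$, apply $R_x$ to register $a$, add its label to the answer register, and apply $R_x$ to register $a$ again. With swaps controlled on $a$, this takes two queries to $R_x$. When the algorithm outputs $k$ distinct inputs, apply $R_x$ to their registers and measure them.

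After conjugation by $R_x^{\otimes N}$, this is an experiment in which all registers start in $\Psi_x$ and their labels serve only as controls. The labels may then be measured at the start, and they form a uniformly random $F$. So with probability $2/3$ we obtain $k$ independent samples of one source. We interpolate if possible and guess otherwise. This finds $b$ with probability at least $\frac12+\frac12\cdot\frac23\cdot0.95>\frac35$.

Lemma~\ref{lem:deg} and Theorem~\ref{thm:upper} give $2q+k=\Omega(\Lambda(k-1,T))$. Since $k\le(\lambda+2)T^{-1/3}\Lambda(k-1,T)$, the term $k$ is negligible for $T\ge T_0$. This proves the lower bound.

For the upper bound, run the algorithm of Lemma~\ref{lem:collect} on the state $N^{-1/2}\sum_a\ket{F(a),a}$. As $N\to\infty$, the label frequencies tend to uniform and the chance of drawing an input twice tends to zero. The success probability therefore tends to $1$. \qed

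\subsection{Proof of Corollary~\ref{cor:ent}}\label{app:ent}
Let $T=n$ be large, and let $m=\lceil2\log\log n\rceil$. Then $\Lambda(m,n)=\Omega(m\sqrt n)$.

\paragraph*{Priors}
The Fej\'er kernel $f(\theta)=\sin^2(m\theta/2)/(m\sin^2(\theta/2))$ is a nonnegative trigonometric polynomial of degree $m-1$ with mean $1$. For $b\in\{0,1\}$, let $\mu_b$ give weight $f(\theta)/(2m)$ to each of the $2m$ points $\theta\in\frac\pi m(\mathbb Z+\frac b2)\cap(-\pi,\pi]$. Averaging over either grid is exact for trigonometric polynomials of degree below $2m$. So both $\mu_b$ are probability measures, and $u=\sin^2(\theta/2)$ has the same first $m$ moments under both.

Put $\kappa=e^{-16}$, $\eta=\kappa/m^2$ and $a=\eta+(1-\eta)u$. Under $\mu_1$ we always have $a\ge u\ge1/(4m^2)$. Under $\mu_0$, the point $\theta=0$ has weight $1/2$ and $a=\eta$. A point $\theta=\pi j/m$ with $j\ne0$ has weight at most $1/(2j^2)$ and $a/\eta\le4j^2/\kappa$. Using $\sum_{j\ge1}j^{-2}\ln j<1$, we obtain
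\begin{equation}\label{eq:gap}
\begin{aligned}
\E_{\mu_0}\frac\eta a&\ge\frac12, &\qquad \E_{\mu_0}\ln\frac a\eta&\le\frac12\ln\frac4\kappa+2<11,\\
\E_{\mu_1}\frac\eta a&\le4\kappa, &\qquad \E_{\mu_1}\ln\frac a\eta&\ge\ln\frac1{4\kappa}>14 .
\end{aligned}
\end{equation}
We now use the change of measure of Wu and Yang \cite{WY}. Draw $a$ under $\mu_b$, and set $q=a$ with probability $\eta/a$ and $q=0$ otherwise. Then $\E q^l=\eta\,\E_{\mu_b}a^{l-1}$ for $l\ge1$. So $q$ has mean $\eta$, and its first $m$ moments do not depend on $b$.

Let $q_1,\dots,q_n$ be independent copies of $q$. Source $i$ outputs $i$ with probability $q_i$ and a blank symbol otherwise. By Lemma~\ref{lem:deg} and Theorem~\ref{thm:upper}, guessing $b$ with probability above $3/5$ takes $\Omega(m\sqrt n)$ queries to the pooled oracle.

\paragraph*{Reduction}
Let $p(i)=q_i/\sum_lq_l$, which is $\bar p$ conditioned on a nonblank outcome. The variables $q_i/\eta$ have mean $1$ and take values in $\{0\}\cup[1,m^2/\kappa]$. By Chebyshev's inequality, with probability $1-o(1)$ we have $\frac1n\sum_iq_i=\eta(1\pm n^{-1/3})$ and
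\begin{align*}
d_{\mathrm{TV}}(p,\mathrm{uniform})&=\tfrac12\E|q/\eta-1|+o(1)=1-\E_{\mu_b}[\eta/a]+o(1),\\
H(p)&=\ln n-\E\bigl[(q/\eta)\ln(q/\eta)\bigr]+o(1)=\ln n-\E_{\mu_b}\ln(a/\eta)+o(1).
\end{align*}
Apply Lemma~\ref{lem:aa} with parameter $\eta$ to the nonblank outcomes of the pooled oracle. Copy the outcome to a new sample register, writing $1$ for a blank. This circuit makes $O(m)$ pooled queries. On the event above, it is an oracle for a distribution within distance $O(n^{-1/3})$ of $p$, which changes each of the two quantities by $o(1)$.

By \eqref{eq:gap}, the two values of $b$ give distances that differ by more than $0.49$, and entropies that differ by more than $2.9$. So an estimator of either kind that makes $Q$ queries finds $b$ with probability $2/3-o(1)$, using $O(mQ)$ pooled queries. Hence $mQ=\Omega(m\sqrt n)$, and $Q=\Omega(\sqrt n)$. \qed

\end{document}
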